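# A Lipschitz Singular Value Decomposition for Convex Functions and the Price of Continuity in John's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To every compact convex set $K=-K$ in $R^n$, of any dimension, we assign a possibly degenerate ellipsoid $E$ with $E\subset K\subset(3n/2)E$. Its matrix is Lipschitz in the Hausdorff metric, with a constant polynomial in $n$. No continuous rule achieves the ratio $n/2$. Thus, continuity across changes of dimension raises John's ratio $\sqrt n$ to order $n$. Without symmetry, it raises John's ratio $n$ to a value between $2^n-1$ and $n2^{n+1}$. As a consequence, a bounded family of continuous convex functions on the unit ball has a matrix that is Lipschitz in the function values, gives the largest mean slope in each direction within the factor $3n/2$, and has the common directions of constancy as its exact null space.

**Key Words.** Convex functions, cone of directions of constancy, numerical rank, John ellipsoid, Lipschitz selections.

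## 1. Introduction

A vector $d$ belongs to the *cone of directions of constancy* $D_f(x)$ of a convex function $f$ if $f(x+\alpha d)=f(x)$ for all small $\alpha>0$. These cones give optimality conditions that need no constraint qualification (Ref. 1), but they jump under arbitrarily small changes of $f$. Lamoureux and Wolkowicz (Ref. 2) therefore split the space into a part where $f$ is nearly constant and a part where it is not. Their model was the singular value decomposition, and they proposed an extension to vector functions. Their error analysis attributes roundoff to the starting matrix. The dependence on $f$, which passes through threshold tests, is not estimated.

For a matrix $A$, numerical rank decisions rest on two properties of $(A^tA)^{1/2}$. It reproduces $\|Ad\|$ in every direction, however small that value is. It is also Lipschitz in $A$, even where the rank changes. We ask for a matrix with both properties when $\|Ad\|$ is replaced by an arbitrary seminorm, such as the mean slope of a convex function.

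Seminorms are support functions, so the question is geometric. Let $\mathcal K$ be the space of nonempty compact convex subsets of $R^n$, *including those without interior*, with the Hausdorff distance $\operatorname{haus}$. Let $\mathcal K_s$ consist of the sets with $K=-K$, and let $B$ be the unit ball. A *rounding* of ratio $\rho$ is a point $c$ and a positive semidefinite matrix $S$ with

$$c+SB\subset K\subset c+\rho SB.\tag{1}$$

John's theorem gives $\rho=n$ on $\mathcal K$, and $\rho=\sqrt n$ with $c=0$ on $\mathcal K_s$ (Ref. 3; see Refs. 4 and 5 for a survey and a recent refinement). But John's ellipsoid is discontinuous. The rectangle $[-1,1]\times[-\epsilon,\epsilon]$ and the rhombus with vertices $\pm e_1,\pm\epsilon e_2$ tend to the same segment, while their John ellipses have major semiaxes $1$ and $1/\sqrt2$.

In this paper, we determine what continuity costs.

| Sets | John's ratio | Every continuous rule needs | A Lipschitz rule attains |
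|---|---|---|---|
| $\mathcal K_s$ | $\sqrt n$ | more than $n/2$ | $3n/2$ |
| $\mathcal K$ | $n$ | at least $2^n-1$ | $n2^{n+1}$ |

Section 2 constructs the rule on $\mathcal K_s$. Section 3 proves that its Lipschitz constant is $O(n^{35})$ and derives the decomposition of convex functions. Section 4 treats $\mathcal K$, with a Lipschitz constant that depends only on $n$ but is not estimated. Section 5 gives the lower bounds. The exponent 35 has not been optimized. The constructions use exact optimization and integration, and we make no claim about running time.

The closest earlier work concerns the selection of points. The Steiner point is Lipschitz, and it yields exact but nonlinear Lipschitz parametrizations of convex sets (Ref. 6, Chapter 9). Shvartsman (Ref. 7) built Lipschitz selectors from barycenters, so for the center in Section 4 we claim only the sharp depth $2^{-n}$ as new. A qualitative relative of our problem is the equivalence of certain Banach bundles with Hilbert bundles (Ref. 8). We know of no earlier Lipschitz rounding with polynomial bounds, or of earlier lower bounds like those above.

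Several tools are borrowed. We use Moreau's proximal map (Ref. 9) and smoothing by averaging over a ball (Ref. 10). The update in Lemma 2.1 resembles the covariance update of a restricted Gaussian oracle (Ref. 11). Lemma 3.1 is a form of the extension property of 2-summing operators (Ref. 12).

## 2. Algorithm

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $h_K$ for the support function, and $B$ for the unit ball of any dimension. In Sections 2 and 3,

$$H=1000n^2,\qquad \kappa=\sqrt n/H.$$

Let $K\in\mathcal K_s$ have nonempty interior. Its *widths* are

$$s_i=\min_{\dim L=i-1}\ \max_{x\in K}\operatorname{dist}(x,L),\qquad s_1\ge\dots\ge s_n>0,$$

where $L$ ranges over subspaces. They are monotone and 1-Lipschitz in $K$, and for an ellipsoid they are the semiaxes. John's theorem provides a positive definite $J$, with eigenvalues $j_1\ge\dots\ge j_n$, such that

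$$JB\subset K\subset\sqrt n\,JB,\qquad j_i\le s_i\le\sqrt n\,j_i.\tag{2}$$

We fix an orthonormal eigenbasis of $J$. This matrix is used only in the proofs.

The *cost* of a matrix $Y$ with $n$ rows is

$$\phi_K(Y)=\max_{G\in\mathcal G_K}\operatorname{tr}(Y^tGY),\qquad \mathcal G_K=\{G\succeq0:\ x^tGx\le1\text{ for all }x\in K\}.$$

The set $\mathcal G_K$ is compact and convex, and $\phi_K$ is convex. The choice $G=yy^t/h_K(y)^2$ shows that

$$YB\subset\sqrt{\phi_K(Y)}\,K.\tag{3}$$

For $u\ge0$, define the thickened ellipsoid

$$E(T,u)=\{Tw+ue:\ \|w\|^2+\|e\|^2\le1\}=(TT^t+u^2I)^{1/2}B.$$

The algorithm decreases $u$ to zero while keeping $\phi_K(T)=O(n)$ and $K\subset O(\sqrt n)E(T,u)$.

One step passes from a scale $u$ to a scale $v$, where $u\ge v>0$. Let $\eta_v$ be the concave function on $R$ with $\eta_v(0)=0$ and $\eta_v'(r)=1/\max\{r,v\}$. Write $Y=[Y_1,Y_2]$, where $Y_2$ consists of the last $n$ columns, and put

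$$N_v(Y)=\operatorname{tr}\eta_v\big((Y_2+Y_2^t)/2\big).$$

This function is concave and differentiable, with gradient $[0,\eta_v'((Y_2+Y_2^t)/2)]$; see Ref. 13. In particular, $\|\nabla N_v\|\le\sqrt n/v$. Define

$$e_K(X)=\min_Y\Big\{\tfrac12u^2\phi_K(Y)-u^2N_v(Y)+\tfrac12\|Y-X\|^2\Big\},\tag{4}$$

and let $\mathcal P(X)=\mathcal P_{K,u,v}(X)$ be the unique minimizer. As for every proximal map (Ref. 9), both $\mathcal P$ and $X\mapsto X-\mathcal P(X)$ are nonexpansive, and

$$\nabla e_K(X)=X-\mathcal P(X).\tag{5}$$

**Lemma 2.1.** Suppose that $\phi_K(T)\le3n$. Let $X=[T,0]$, with $n$ zero columns appended, and let $Y=\mathcal P(X)$.

(i) $\displaystyle\phi_K(Y)\le\phi_K(T)+\sum_{i=1}^n\min\{1,\ nu^2/s_i^2,\ 2\sqrt n\,s_i/v\}$.

(ii) If $K\subset\rho E(T,u)$, then $K\subset\sqrt{\rho^2+1}\,E(Y,v)$.

(iii) If $\|\tilde X-X\|\le v/H$, then $\tilde Y=\mathcal P(\tilde X)$ satisfies

$$\|\tilde Y-\tilde X\|\le3\sqrt n\,u,\qquad \phi_K(\tilde Y)\le\phi_K(Y)+8\kappa\le5n.$$

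**Proof.** The subgradients of $\phi_K/2$ at $Y$ are the matrices $GY$ with $G\in\mathcal G_K$ and $\operatorname{tr}(Y^tGY)=\phi_K(Y)$. Hence, for one such $G$, the matrix $Y$ solves

$$GY-\nabla N_v(Y)+(Y-X)/u^2=0.\tag{6}$$

For this fixed $G$, (6) is the stationarity condition of a strongly convex function, so it has only one solution. Let $g_1\le\dots\le g_n$ be the eigenvalues of $G$, and set

$$W=(I+u^2G)^{-1},\qquad q_i=(g_i+u^{-2})^{-1},\qquad r_i=\min\{\sqrt{q_i},\ q_i/v\}.$$

Let $R$ be the symmetric matrix with the eigenvectors of $G$ and the eigenvalues $r_1\ge\dots\ge r_n$. Since $r_i/q_i=1/\max\{r_i,v\}$, substitution in (6) gives

$$Y=[WT,R].$$

(i) Since $WGW\preceq G$, we have $\phi_K(Y)\le\phi_K(T)+\sum g_ir_i^2$. Moreover,

$$g_ir_i^2\le r_i^2/q_i=\min\{1,r_i/v\}.$$

Thus, $\phi_K(Y)\le4n$. By (3), $RB\subset2\sqrt nK$, and so $r_i\le2\sqrt n\,s_i$. Also, (2) gives $G\preceq J^{-2}$, whence $g_i\le n/s_i^2$. Together with $r_i^2\le q_i\le u^2$, these bounds prove (i).

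(ii) Let $x=Tw+ue\in K$, with $\|w\|^2+\|e\|^2\le\rho^2$. From $I-W=u^2GW$, we obtain

$$x=Wx+(I-W)x=WTw+uW^{1/2}z,$$

where

$$z=W^{1/2}e+(I-W)^{1/2}G^{1/2}x.$$

The matrix $[W^{1/2},(I-W)^{1/2}]$ has orthonormal rows. Therefore,

$$\|z\|^2\le\|e\|^2+x^tGx\le\|e\|^2+1.$$

It follows that $x\in\sqrt{\rho^2+1}\,(WTT^tW+u^2W)^{1/2}B$. The eigenvalues of $u^2W$ are $q_i\le r_i^2+v^2$. Hence, $WTT^tW+u^2W\preceq YY^t+v^2I$, which proves (ii).

(iii) Since $(I-W)^2\preceq u^2G$,

$$\|Y-X\|^2=\|(I-W)T\|^2+\|R\|^2\le4nu^2.$$

Nonexpansiveness gives $\|\tilde Y-\tilde X\|\le3\sqrt n\,u$ and $\|\tilde Y-Y\|\le v/H$. The matrix $(\tilde X-\tilde Y)/u^2$ is a subgradient of $\phi_K/2-N_v$ at $\tilde Y$. Consequently,

$$\tfrac12\phi_K(\tilde Y)-\tfrac12\phi_K(Y)\le\Big(\frac{\sqrt n}{v}+\frac{3\sqrt n}{u}\Big)\frac vH\le4\kappa.\qquad\square$$

The next lemma shows that a range of scales containing no width can be skipped.

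**Lemma 2.2.** Let $v>0$ and $u\ge0$, and suppose that every width satisfies $s_i\ge Hv$ or $s_i\le u/H$. If $\phi_K(T)\le3n$ and $K\subset\rho E(T,v)$ with $\rho\le2\sqrt n$, then

$$K\subset(\rho+10n\kappa)E(T,u).$$

**Proof.** Write $x\in K$ as $Tw+y$, with $\|w\|\le\rho$ and $\|y\|\le\rho v$. By (3),

$$y\in(1+\rho\sqrt{3n})K\subset5nK.$$

Let $\pi$ be the orthogonal projection onto the eigenvectors of $J$ whose indices satisfy $s_i\ge Hv$. By (2), $\|J^{-1}\pi y\|\le\rho\kappa$ and $\|y-\pi y\|\le5n\kappa u$. Thus,

$$K\subset(\rho+5n\kappa)E(T,u)+\rho\kappa K.$$

Comparing support functions gives the asserted inclusion with the factor $(\rho+5n\kappa)/(1-\rho\kappa)$. This is at most $\rho+10n\kappa$, because $\rho^2\le4n$ and $\rho\kappa\le1/500$. $\square$

**Algorithm 2.1**

*Initialization.* Let $T_0$ be the matrix with no columns. Set

$$\tau_1=s_1,\qquad \tau_k=\min\{s_k,\ H^{-5}\tau_{k-1}\},\quad k=2,\dots,n,$$

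and put $u_k=H\tau_k$, $v_k=H^{-6}\tau_k$, $u_{n+1}=0$.

*Step $k$,* $k=1,\dots,n$. With $Z$ uniformly distributed in the unit ball of $R^{n\times kn}$, form the mean

$$T_k=\mathbb E\,\mathcal P_{K,u_k,v_k}\big([T_{k-1},0]+(v_k/H)Z\big).\tag{7}$$

*Conclusion.* Set $S(K)=(T_nT_n^t)^{1/2}/\sqrt{2.1\,n}$.

**Theorem 2.1.** For every $K\in\mathcal K_s$ with nonempty interior,

$$S(K)B\subset K\subset\tfrac32n\,S(K)B.\tag{8}$$

**Proof.** We first show by induction that $\phi_K(T_k)\le2.01n$. If this holds for the earlier indices, then Lemma 2.1(i), (iii) and the convexity of $\phi_K$ give

$$\phi_K(T_k)\le8n\kappa+\sum_{i=1}^n\sum_{l=1}^k\min\{1,\ nu_l^2/s_i^2,\ 2\sqrt n\,s_i/v_l\}.$$

A term of the double sum is at most $2\kappa$ unless $H^{-2}s_i<\tau_l<H^7s_i$. Since $\tau_{l+1}\le H^{-5}\tau_l$, this exception occurs for at most two values of $l$ for each $i$. Hence,

$$\phi_K(T_k)\le2n+10n^2\kappa\le2.01n.\tag{9}$$

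By (3), this proves the left inclusion in (8).

Next, each width lies in one of the intervals $(H^{-5}\tau_l,\tau_l]$. To see this, let $l$ be the largest index with $l\le i$ and $\tau_l\ge s_i$. If $l=i$, then $\tau_l=s_i$. Otherwise, $\tau_{l+1}<s_i\le s_{l+1}$, which forces $H^{-5}\tau_l=\tau_{l+1}<s_i$. According as $l\le k$ or $l>k$, we conclude that

$$s_i\ge Hv_k\quad\text{or}\quad s_i\le u_{k+1}/H,\qquad\text{for all }i,k.\tag{10}$$

Define

$$\rho_0=1/H,\qquad \rho_k=\sqrt{\rho_{k-1}^2+1}+12n\kappa.$$

The function $\sqrt{\rho^2+1}$ is increasing and 1-Lipschitz for $\rho\ge0$, so

$$\rho_k\le\sqrt k+1/H+12kn\kappa\le1.013\sqrt n.$$

We claim that $K\subset\rho_kE(T_k,u_{k+1})$. For $k=0$, this says that $K\subset s_1B$. For the induction step, let $Y=\mathcal P_{K,u_k,v_k}([T_{k-1},0])$. Nonexpansiveness gives $\|T_k-Y\|\le v_k/H$. The identity

$$Yw+v_ke=T_kw+v_k\big(e+(Y-T_k)w/v_k\big)$$

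then shows that $E(Y,v_k)\subset(1+1/H)E(T_k,v_k)$. With Lemma 2.1(ii), this yields

$$K\subset\Big(\sqrt{\rho_{k-1}^2+1}+2\kappa\Big)E(T_k,v_k).$$

Lemma 2.2 applies by (9) and (10), and it proves the claim.

For $k=n$, we get $K\subset1.013\sqrt{2.1}\,n\,S(K)B$, and $1.013\sqrt{2.1}<3/2$. $\square$

## 3. Error Analysis

We now perturb $K$. The mean in (7) makes each step Lipschitz in $K$. Since each step is also nonexpansive in $T_{k-1}$, the errors of the $n$ steps add without being amplified.

**Lemma 3.1.** Let $K,K'\in\mathcal K_s$ have nonempty interior, with $\operatorname{haus}(K,K')\le\epsilon$. For every $Y$, there is $Y'$ such that

$$\phi_{K'}(Y')\le\phi_K(Y),\qquad \|Y-Y'\|\le\epsilon\sqrt{\phi_K(Y)}.$$

**Proof.** We may assume that $\phi_K(Y)=1$. Consider the closed convex set of symmetric matrices dominated by an element of $\operatorname{conv}\{xx^t:x\in K\}$. It contains $YY^t$. Otherwise, a separating functional would be given by some $G\succeq0$ with $\operatorname{tr}(Y^tGY)>\max_Kx^tGx$, contrary to $\phi_K(Y)=1$.

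Thus, $YY^t\preceq VV^t$, where $V$ has columns $\sqrt{\mu_i}\,x_i$, with $x_i\in K$ and $\sum\mu_i=1$. It follows that $Y=VC$ for a matrix $C$ of spectral norm at most 1. Form $V'$ by replacing each $x_i$ with a point of $K'$ within distance $\epsilon$. Then $\|V-V'\|\le\epsilon$, and $Y'=V'C$ has both properties. $\square$

**Theorem 3.1.** The map $S$ extends to all of $\mathcal K_s$. The extension satisfies (8) and

$$\|S(K)-S(K')\|\le L_n\operatorname{haus}(K,K'),\qquad L_n=6n^5H^{15}=O(n^{35}).\tag{11}$$

**Proof.** Fix $K$ with nonempty interior, and let $\epsilon=\operatorname{haus}(K,K')$. Primes denote quantities computed from $K'$. We have $|\tau_k-\tau_k'|\le\epsilon$. First take $\epsilon$ so small, depending on $K$, that $K'$ has interior and

$$\epsilon\le\tau_n/2,\qquad \phi_{K'}(T_k)\le3n\quad\text{for all }k.$$

This is possible by (9), since $K'\supset0.9K$ for small $\epsilon$.

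Fix $k$, and write $u=u_k$, $v=v_k$. Let $\mathcal U$ be the ball of radius $v/H$ about $[T_{k-1},0]$. Lemma 2.1(iii) holds on $\mathcal U$ for both $K$ and $K'$. We change the data in (7) in three stages.

*The set.* For $X\in\mathcal U$, apply Lemma 3.1 to $Y=\mathcal P_{K,u,v}(X)$. The resulting $Y'$ is within distance $\Delta=\sqrt{5n}\,\epsilon$ of $Y$. Using it as a trial point in (4), we get

$$e_{K'}(X)-e_K(X)\le\Delta\big(\sqrt n\,u^2/v+3\sqrt n\,u+\Delta/2\big)\le5n\epsilon u^2/v.$$

The same bound holds with $K$ and $K'$ exchanged.

By the divergence theorem, if a $C^1$ function is bounded in absolute value by $a$ on an $m$-dimensional ball of radius $r$, then its mean gradient has norm at most $ma/r$. Apply this to $e_{K'}-e_K$ on $\mathcal U$, where $m\le n^3$. By (5), replacing $K$ with $K'$ changes (7) by at most

$$5n^4H(u/v)^2\epsilon=5n^4H^{15}\epsilon.$$

*The scales.* For $X\in\mathcal U$, let $Y=\mathcal P_{K',u,v}(X)$. The optimality condition is

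$$(X-Y)/u^2+\nabla N_v(Y)\in\partial(\phi_{K'}/2)(Y).$$

It shows that $Y=\mathcal P_{K',u',v'}(\hat X)$, where

$$\hat X=Y+(u'/u)^2(X-Y)+u'^2\big(\nabla N_v(Y)-\nabla N_{v'}(Y)\big).$$

Since $|\eta_v'-\eta_{v'}'|\le|1/v-1/v'|$,

$$\|\hat X-X\|\le3\sqrt n\,u\,\big|(u'/u)^2-1\big|+\sqrt n\,u'^2\,\big|1/v-1/v'\big|\le\sqrt n\,(9H+2H^8)\epsilon.$$

By nonexpansiveness, this also bounds the effect of replacing $\mathcal P_{K',u,v}$ with $\mathcal P_{K',u',v'}$ in (7).

*The argument.* Replacing $T_{k-1}$ and the radius $v/H$ with their primed values changes (7) by at most $\|T_{k-1}-T_{k-1}'\|+\epsilon$.

Together, the three stages give

$$\|T_k-T_k'\|\le\|T_{k-1}-T_{k-1}'\|+6n^4H^{15}\epsilon.$$

The Araki–Yamagami inequality (Ref. 14) states that

$$\|(TT^t)^{1/2}-(T'T'^t)^{1/2}\|\le\sqrt2\,\|T-T'\|.$$

Thus, (11) holds for all $K'$ sufficiently close to $K$.

For any two sets with interior, apply this local bound at each point of the path $(1-\lambda)K+\lambda K'$, $0\le\lambda\le1$. The path has constant speed $\operatorname{haus}(K,K')$, so (11) follows. Finally, the sets with interior are dense in $\mathcal K_s$. Hence, $S$ has a unique Lipschitz extension, and (8) passes to the limit. $\square$

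We now return to functions. Let $f=(f_i)_{i\in\mathcal I}$ be a uniformly bounded family of continuous convex functions on $B$. It may be a single function or the constraints of a convex program. It may also consist of the scalarizations $y^tF$ of a continuous map $F$ that is convex with respect to a cone, with $y$ a unit vector in the dual cone. Define the *largest mean slope* by

$$p_f(d)=\sup_i\frac1{\operatorname{vol}B}\int_B|d^t\nabla f_i(x)|\,dx.$$

For families with the same index set, let $\|f-g\|_\infty=\sup_{i,x}|f_i(x)-g_i(x)|$.

**Corollary 3.1.** To each such family there corresponds a positive semidefinite matrix $S_f$ with

$$\|S_fd\|\le p_f(d)\le\tfrac32n\|S_fd\|,\qquad\text{for all }d\in R^n,\tag{12}$$

$$\|S_f-S_g\|\le2nL_n\|f-g\|_\infty.\tag{13}$$

The null space of $S_f$ is the intersection of the cones $D_{f_i}(x)$ over all $i$ and all $x\in\operatorname{int}B$. Each ordered eigenvalue of $S_f$ is $2nL_n$-Lipschitz in $f$.

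For $\epsilon\ge0$, split an orthonormal eigenbasis of $S_f$ into a matrix $P_f(\epsilon)$, for the eigenvalues at most $\epsilon$, and a matrix $Q_f(\epsilon)$, for the others. Then

$$p_f(P_f(\epsilon)z)\le\tfrac32n\epsilon\|z\|,\qquad p_f(d)\ge\epsilon\|Q_f(\epsilon)^td\|,\qquad\text{for all }z,d,\tag{14}$$

$$\|Q_g(\epsilon')^tP_f(\epsilon)\|\le\frac{2nL_n\|f-g\|_\infty}{\epsilon'-\epsilon},\qquad\text{for }\epsilon'>\epsilon.\tag{15}$$

**Proof.** Let $\|d\|=1$. By convexity, the variation of $f_i$ on a chord $[a,b]$ of $B$ parallel to $d$ is

$$f_i(a)+f_i(b)-2\min_{[a,b]}f_i.$$

This changes by at most $4\|f-g\|_\infty$ when $f$ is replaced with $g$. The ball contains the double cone over its equatorial section, so the volume of that section is at most $(n/2)\operatorname{vol}B$. Integration over the chords shows that $p_f$ is finite and that

$$|p_f(d)-p_g(d)|\le2n\|f-g\|_\infty.$$

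The seminorm $p_f$ is the support function of some $K_f\in\mathcal K_s$. Put $S_f=S(K_f)$. Theorem 3.1 gives (12) and (13), and (14) follows from (12).

By continuity, $p_f(d)=0$ exactly when every $f_i$ is constant on every chord parallel to $d$. This identifies the null space. The assertion on eigenvalues follows from (13) and Weyl's inequality.

For (15), we use the argument of Davis and Kahan (Ref. 15). If $S_fp=\lambda p$ and $S_gq=\mu q$, then $(\mu-\lambda)q^tp=q^t(S_g-S_f)p$. Square this identity and sum over the columns $p$ of $P_f(\epsilon)$ and $q$ of $Q_g(\epsilon')$. $\square$

No tolerance enters the definition of $S_f$, and the constants do not depend on the number of functions.

## 4. Sets without Symmetry

For a general set, $S(K-K)$ supplies the shape, and it remains to choose a center. For $c\in K$, put

$$a_c(y)=h_K(y)-y^tc,\qquad w(y)=h_K(y)+h_K(-y).$$

The *depth* $\delta_K(c)$ is the largest $\delta\in[0,1]$ such that $a_c(y)\ge\delta w(y)$ for all $y$. By comparison of support functions, this condition is equivalent to each of

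$$c+\delta(K-K)\subset K;\qquad\qquad c\in\delta x+(1-\delta)K\quad\text{for all }x\in K.$$

The depth is concave in $c$, and it is at most $1/2$ unless $K$ is a point. In a simplex, it is the least barycentric coordinate.

**Lemma 4.1.** Let $\pi$ be an orthogonal projection with an $m$-dimensional kernel, and let $c$ have depth $\delta$ in $\pi K$. Then some point of $K\cap\pi^{-1}(c)$ has depth at least $\delta/(m+1)\ge2^{-m}\delta$ in $K$.

**Proof.** Put $\delta'=\delta/(m+1)$. For $x\in K$, let

$$C_x=\pi^{-1}(c)\cap\big(\delta'x+(1-\delta')K\big).$$

Given $x_0,\dots,x_m\in K$ with mean $\bar x$, there is $z\in K$ with $c=\delta\pi\bar x+(1-\delta)\pi z$. The point $\delta\bar x+(1-\delta)z$ lies in every $C_{x_i}$. By Helly's theorem in the flat $\pi^{-1}(c)$, all the sets $C_x$ have a common point. $\square$

We use the Steiner point $\operatorname{st}(K)$, which lies in $K$ and is $n$-Lipschitz on $\mathcal K$ (Ref. 6, Section 9.4). In this section, $H\ge3\sqrt n$ and the integer $N>n^2$ are free parameters, and $\kappa=\sqrt n/H$. The widths $s_i$ and the matrix $J$ are those of $K-K$.

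**Algorithm 4.1**

*Initialization.* Let $K\in\mathcal K$ have nonempty interior. For each $l=1,\dots,N$, set $v_k=H^{-2l}s_k$ and $c_0=\operatorname{st}(K)$, and perform the following steps.

*Step $k$,* $k=1,\dots,n$. Define the concave function

$$\psi_k(c)=\min_{\|y\|=1}\frac{a_c(y)+v_k}{w(y)+v_k}-\frac{\|c-c_{k-1}\|}{Hs_k},\qquad c\in K.\tag{16}$$

Let $Z_k=\{c\in K:\psi_k(c)\ge\max_K\psi_k-\kappa\}$, and set $c_k=\operatorname{st}(Z_k)$.

*Conclusion.* Let $c(K)$ be the mean of the $N$ points $c_n$.

**Theorem 4.1.** For each $\theta\in(0,1)$, there is a map $c:\mathcal K\to R^n$, Lipschitz with a constant depending only on $n$ and $\theta$, such that

$$c(K)+\theta2^{-n}(K-K)\subset K.\tag{17}$$

**Proof.** We first estimate the depth obtained by Algorithm 4.1. Call $l$ *good* if no $s_i$ lies in any interval $(v_k/H,Hv_k)$. Each pair $(i,k)$ excludes at most one $l$, so at least $N-n^2$ values are good. Fix one of them.

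Let $b_k$ be the number of widths with $s_i\ge Hv_k$. These numbers are nondecreasing, with $b_k\ge k$ and $b_n=n$. Let $\pi_k$ project onto the first $b_k$ eigenvectors of $J$, and put $b_0=0$, $\pi_0=0$. Write $\delta_k(c)$ for the depth of $\pi_kc$ in $\pi_kK$, and $\chi_k(c)$ for the first term in (16). We claim that

$$\delta_k(c)\le\chi_k(c)\le\delta_k(c)+\kappa,\qquad c\in K,\quad k\ge1.\tag{18}$$

For unit vectors $y$ in the range of $\pi_k$, (2) gives $w(y)\ge v_k/\kappa$. This proves the right inequality. Also by (2), $\|x-\pi_kx\|\le\kappa v_k$ on $K-K$. Since $\delta_k(c)\le1/2$ and $\kappa\le1/3$, every unit vector $y$ satisfies

$$\begin{aligned}a_c(y)+v_k&\ge\delta_k(c)\,w(\pi_ky)+(1-\kappa)v_k\\&\ge\delta_k(c)\big(w(\pi_ky)+(1+\kappa)v_k\big)\ge\delta_k(c)\big(w(y)+v_k\big).\end{aligned}$$

This proves (18).

Lemma 4.1, applied to $\pi_kK$ within the range of $\pi_k$, gives $c\in K$ with

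$$\pi_{k-1}c=\pi_{k-1}c_{k-1},\qquad \delta_k(c)\ge2^{b_{k-1}-b_k}\delta_{k-1}(c_{k-1}).$$

Since $b_{k-1}\ge k-1$, (2) gives $\|c-c_{k-1}\|\le\sqrt n\,s_k$. Using (18) twice, we obtain

$$\delta_k(c_k)\ge\psi_k(c_k)-\kappa\ge\psi_k(c)-2\kappa\ge2^{b_{k-1}-b_k}\delta_{k-1}(c_{k-1})-3\kappa.$$

As $\delta_0=1$, the point $c_n$ has depth at least $2^{-n}-3n\kappa$ in $K$. By concavity, $c(K)$ has depth at least $(1-n^2/N)(2^{-n}-3n\kappa)$. This gives (17) for large $H$ and $N$.

For the Lipschitz bound, let $C$ denote constants depending only on $n,H,N$. Let $\epsilon=\operatorname{haus}(K,K')$ be small, and assume inductively that $\|c_{k-1}-c_{k-1}'\|\le C\epsilon$. The quotients in (16) lie in $[0,1]$, and $\psi_k(c_{k-1})\ge0$. Thus, $Z_k$ lies within distance $2Hs_k$ of $c_{k-1}$, and similarly for $Z_k'$.

Given $c\in Z_k$, choose $c'\in K'$ within distance $\epsilon$. Every numerator and denominator in (16) changes by at most $C\epsilon$, and the denominators are at least $v_k$. Hence,

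$$|\psi_k(c)-\psi_k'(c')|\le\zeta,\qquad\text{where }\zeta=C\epsilon/s_k.$$

The same holds with the sets exchanged, so the two maxima differ by at most $\zeta$. Therefore, $\psi_k'(c')\ge\max\psi_k'-\kappa-2\zeta$.

Move $c'$ the fraction $2\zeta/\kappa$ of the way to a maximizer of $\psi_k'$. By concavity, the new point lies in $Z_k'$, and the move has length at most $C\epsilon$. By symmetry, $\operatorname{haus}(Z_k,Z_k')\le C\epsilon$, and so $\|c_k-c_k'\|\le C\epsilon$.

This local bound extends to all of $\mathcal K$ as in Theorem 3.1, and (17) passes to the limit. $\square$

**Corollary 4.1.** There is a rounding (1) on $\mathcal K$, of ratio $n2^{n+1}$, whose center and matrix are Lipschitz.

**Proof.** Take $\theta=3/4$, the center $c(K)$, and the matrix $\theta2^{-n}S(K-K)$. Apply (8), (17), and $K\subset c(K)+(K-K)$. $\square$

## 5. Examples

Both lower bounds come from repeatedly splitting a vertex into two nearby vertices along a new coordinate. Continuity prevents a rule from revising what it has already chosen in the old coordinates.

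For an $m\times n$ matrix $A$, let $K_A$ be the convex hull of its rows and their negatives.

**Theorem 5.1.** Let $m=2^{n-1}$. Suppose that $M(A)$ is positive semidefinite, depends continuously on $A\in R^{m\times n}$, and satisfies

$$M(A)^{1/2}B\subset K_A\subset\rho M(A)^{1/2}B,\qquad\text{for all }A.$$

Then $\rho\ge2^{1/n}n/2$.

**Proof.** Fix $\lambda\in(0,1)$. We construct matrices $A_1,\dots,A_n$. The distinct rows of $A_k$ will form a basis of $R^k\subset R^n$, which we take as the columns of a $k\times k$ matrix $V_k$. A designated row $x_k$ will occur $2^{n-k}$ times. The range of $M(A_k)$ is then $R^k$, so we regard it as a positive definite $k\times k$ matrix $M_k$. Put

$$\gamma_k=x_k^tM_k^{-1}x_k,\qquad D_k=\det M_k/(\det V_k)^2.$$

Let all rows of $A_1$ equal $e_1$, and set $\alpha_1=\gamma_1=1/D_1$.

To form $A_{k+1}$, replace half of the copies of $x_k$ with $x_k+\epsilon e_{k+1}$, and the other half with $x_k-\epsilon e_{k+1}$. Then $|\det V_{k+1}|=2\epsilon|\det V_k|$. Write

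$$M_{k+1}=\begin{bmatrix}\hat M&b\\b^t&\beta\end{bmatrix},\qquad h=\beta-b^t\hat M^{-1}b.$$

We have $\det M_{k+1}=h\det\hat M$. The quadratic form of $M_{k+1}^{-1}$ at the two new rows equals

$$x_k^t\hat M^{-1}x_k+(\pm\epsilon-b^t\hat M^{-1}x_k)^2/h.$$

For one sign, the last term is at least $\alpha_{k+1}:=\epsilon^2/h$. Let $x_{k+1}$ be the corresponding row. By continuity, $\hat M\to M_k$ as $\epsilon\to0$. We may therefore fix $\epsilon$ so that

$$\gamma_{k+1}\ge\lambda\gamma_k+\alpha_{k+1},\qquad D_{k+1}\ge\lambda D_k/(4\alpha_{k+1}).$$

At the end of the construction,

$$\rho^2\ge\gamma_n\ge\lambda^n\sum_k\alpha_k,\qquad D_n\ge\lambda^n4^{1-n}\Big/\prod_k\alpha_k.\tag{19}$$

Let $F=V_n^{-1}M_n(V_n^{-1})^t$. The ellipsoid $F^{1/2}B$ lies in $\operatorname{conv}\{\pm e_i\}$, so $z^tFz\le1$ for every sign vector $z$. Averaging over $z$ gives $\operatorname{tr}F\le1$, and hence $D_n=\det F\le n^{-n}$. By (19) and the arithmetic-geometric mean inequality,

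$$\rho^2\ge\lambda^{n+1}n^2\,4^{(1-n)/n}.$$

Now let $\lambda\to1$. $\square$

Since $K_A$ is continuous in $A$, the bound applies to every continuous rounding on $\mathcal K_s$. A nonzero center does not help, because for symmetric $K$ the inclusions (1) imply the same inclusions with $c=0$. In particular, John's ratio $\sqrt n$ cannot be attained continuously for any $n\ge3$.

Moreover, $h_{K_A}=p_f$ when $f$ is the family of linear functions given by the rows of $A$. Thus, for families of $2^{n-1}$ functions, the factor in (12) is within a factor 3 of the best that any continuous rule can achieve.

**Theorem 5.2.** If $c(K)\in K$ is continuous on $\mathcal K$, then

$$\inf_K\delta_K(c(K))\le2^{-n}.$$

Consequently, every rounding (1) on $\mathcal K$ with a continuous center has $\rho\ge2^n-1$.

**Proof.** Fix $\lambda>1$. We construct $k$-dimensional simplices $\Delta_k\subset R^k$, each with a vertex $x_k$ at which the barycentric coordinate of $c(\Delta_k)$ is at most $(\lambda/2)^k$. Start with $\Delta_0=\{0\}$.

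Form $\Delta_{k+1}$ by replacing $x_k$ with the two vertices $x_k\pm\epsilon e_{k+1}$. The barycentric coordinates of $c(\Delta_{k+1})$ at these vertices add up to the coordinate at $x_k$ of its projection onto $R^k$. This projection tends to $c(\Delta_k)$ as $\epsilon\to0$. For small $\epsilon$, the sum is therefore at most $\lambda(\lambda/2)^k$, and one of the two vertices serves as $x_{k+1}$. Taking $k=n$ and letting $\lambda\to1$ proves the first assertion.

If (1) holds, then $a_c(-y)\le\rho\|Sy\|\le\rho\,a_c(y)$ for all $y$. Since $w(y)=a_c(y)+a_c(-y)$, the center has depth at least $1/(1+\rho)$. Hence, $1+\rho\ge2^n$. $\square$

Theorems 4.1 and 5.2 together show that the supremum of the depths that can be guaranteed is exactly $2^{-n}$, for continuous and for Lipschitz centers alike.

## References

1. BEN-ISRAEL, A., BEN-TAL, A., and ZLOBEC, S., *Optimality in Nonlinear Programming: A Feasible Directions Approach*, Wiley, New York, 1981.
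2. LAMOUREUX, M., and WOLKOWICZ, H., *Numerical Decomposition of a Convex Function*, Journal of Optimization Theory and Applications, Vol. 47, No. 1, 1985.
3. JOHN, F., *Extremum Problems with Inequalities as Subsidiary Conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, pp. 187–204, 1948.
4. LASSAK, M., and SZAREK, S. J., *Banach–Mazur Distance and Related Methods of Comparing Convex Bodies*, arXiv:2611.21947, 2026.
5. XIONG, Z., and FREUND, R. M., *Symmetry-Dependence in Rounding of a Convex Body*, arXiv:2608.30876, 2026.
6. AUBIN, J.-P., and FRANKOWSKA, H., *Set-Valued Analysis*, Birkhäuser, Boston, 1990.
7. SHVARTSMAN, P., *Barycentric Selectors and a Steiner-Type Point of a Convex Body in a Banach Space*, Journal of Functional Analysis, Vol. 210, pp. 1–42, 2004.
8. CHIRVASITU, A., arXiv preprint on the equivalence of subhomogeneous Banach bundles over compact metrizable spaces with Hilbert bundles (cited from memory; not used in the proofs).
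9. MOREAU, J.-J., *Proximité et Dualité dans un Espace Hilbertien*, Bulletin de la Société Mathématique de France, Vol. 93, pp. 273–299, 1965.
10. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
11. LEE, Y. T., SHEN, R., and TIAN, K., *Structured Logconcave Sampling with a Restricted Gaussian Oracle*, Proceedings of the 34th Conference on Learning Theory, 2021.
12. PISIER, G., *Factorization of Linear Operators and Geometry of Banach Spaces*, American Mathematical Society, Providence, 1986.
13. LEWIS, A. S., *Convex Analysis on the Hermitian Matrices*, SIAM Journal on Optimization, Vol. 6, pp. 164–177, 1996.
14. ARAKI, H., and YAMAGAMI, S., *An Inequality for Hilbert–Schmidt Norm*, Communications in Mathematical Physics, Vol. 81, pp. 89–96, 1981.
15. DAVIS, C., and KAHAN, W. M., *The Rotation of Eigenvectors by a Perturbation, III*, SIAM Journal on Numerical Analysis, Vol. 7, pp. 1–46, 1970.
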